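# THE OPTIMAL RATE OF VARIABLE KERNEL MASS FOR $C^4$ DENSITIES WITH BOUNDED SUPPORT, AND THE KERNEL TAIL IT REQUIRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ in $C^4$ with bounded support is estimated using a fixed nonnegative symmetric kernel in $L^2$, a common bandwidth $h\to0$, and a nonnegative mass $M(X)$ at each observation $X$. The function $M$ is nonrandom but may depend on $f$ and $n$. An explicit kernel is constructed for which suitable masses give MISE $=O(n^{-8/9})$ for every such $f$, with no condition on its zeros. No kernel has a better rate uniformly over a sufficiently large ball in $C^4$. The new kernel has mass $O(R^{-5})$ outside $[-R,R]$, and this tail is the lightest possible: with a tail $o(R^{-5})$, the MISE is at least of order $n^{-6/7}$ whenever $f$ has a double zero. At such an $f$, however smooth, no kernel gives MISE $=o(n^{-10/11})$.

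**AMS Subject Classification:** 62G07, 41A25, 41A29.

**Key words and phrases:** Kernel mass adaptation, nonnegative mixtures, zeros of a density, saturation.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a density $f$ in $C^4$ with bounded support. A *variable mass estimator* of $f$ is

$$\hat f(x)=\frac1n\sum_{i=1}^n M(X_i)K_h(x-X_i),\qquad K_h(u)=h^{-1}K(u/h).\tag{1.1}$$

Here $K$ is a fixed symmetric probability density in $L^2$, and $h\to0$. The function $M\ge0$ is nonrandom and may be chosen with full knowledge of $f$ and $n$. With $B(x)=E\hat f(x)-f(x)$, the error is measured by

$$\mathrm{MISE}=\mathrm{IB}^2+\mathrm{IVAR},\qquad \mathrm{IB}^2=\int B^2,\qquad \mathrm{IVAR}=\int\operatorname{Var}\hat f .$$

Sturgeon [11] studied (1.1) with a rectangular kernel and $M\approx1-h^2f''/(24f)$. The aim was to obtain the MISE $O(n^{-8/9})$ of kernels of order 4 without their negative values or their added variance, and without special treatment of small values of $f$. Hall and Turlach [4] also use weights to reduce the bias from order $h^2$ to order $h^4$.

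The difficulty lies at a *double zero*, that is, a point $z$ with $f(z)=0<f''(z)$. Near $z$ the corrected density $f-h^2f''/24$ is negative. Removing its negative part adds a term of order $h^5$ to $\mathrm{IB}^2$, far above the intended $h^8$. This case does not arise in [11], where $f''$ is taken to vanish wherever $f$ does (see the remarks before Definition 3.5 there). Two questions result:

(1) Is there a nonnegative kernel for which variable mass attains $O(n^{-8/9})$ at every $f$ in $C^4$ with bounded support?

(2) What must such a kernel look like, and can any kernel do better?

The closest earlier results concern approximation by location mixtures. Plain convolution with a nonnegative kernel stops at order $h^2$; see [8] for a recent account. Kruijer, Rousseau and van der Vaart [6] and Shen, Tokdar and Ghosal [9] obtain every order by correcting the mixing density. They assume smoothness of $\log f$, or moment bounds on the ratios $f^{(j)}/f$, and at order four these assumptions exclude double zeros. Doosti and Hall [1] obtain high order accuracy with weights fitted to the whole sample, which are not of the form (1.1). For variable bandwidths, the harm done by small values of $f$ was analysed by Terrell and Scott [12] and by Hall, Hu and Marron [3].

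Here query (1) is answered affirmatively, by an explicit continuous kernel $K_*$. Its masses give $\mathrm{IB}^2=O(h^8)$, with an integrated variance asymptotically at most $1+\varepsilon$ times that of the unweighted estimator with the same kernel (Proposition 4.2). The answer to query (2) has three parts.

(i) The mass of $K_*$ outside $[-R,R]$ is $O(R^{-5})$. If $O$ is replaced by $o$, the MISE is at least of order $n^{-6/7}$ at every $f$ with a double zero (Proposition 5.2).

(ii) No kernel improves on $n^{-8/9}$ uniformly over a sufficiently large ball in $C^4$ (Proposition 6.1). The usual minimax bound does not show this, because $M$ may depend on $f$.

(iii) No kernel gives $o(n^{-10/11})$ at any one $f$ with a double zero, even if $f$ is in $C^\infty$ (Proposition 6.2).

Thus the goal of [11] can be reached on the whole class, but only by kernels with an infinite fifth absolute moment. This excludes the rectangular kernel, its compactly supported continuous analogs, and the normal kernel. The best rate at an individual smooth density with a double zero is not determined here; its exponent lies between $8/9$ and $10/11$. The variant in equation (3.8) of [11], whose factor depends on $x$ rather than on $X$, is not covered by the lower bounds.

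## 2. PRELIMINARIES

DEFINITION 2.1. A *kernel* is an even probability density in $L^2(\mathbb R)$. The class $\mathcal C(A)$ consists of the densities $f\in C^4(\mathbb R)$ that vanish outside $[0,1]$ and satisfy $|f^{(4)}|\le A$.

CONDITION 2.1. The kernel does not depend on $n$. The bandwidths $h=h_n$ are nonrandom and tend to zero. The mass functions $M=M_n$ are nonrandom, Borel and nonnegative, with $\int M^2f<\infty$.

Condition 2.1 is in force in all asymptotic statements about (1.1). The letters $c,C$ denote positive constants that may change from line to line. The Fourier transform is $\tilde w(\xi)=\int e^{-i\xi x}w(x)\,dx$.

With $g=Mf$, direct calculation gives

$$B=K_h*g-f,\qquad \mathrm{IVAR}=\frac{\|K\|_2^2}{nh}\int M^2f-\frac1n\|K_h*g\|_2^2.\tag{2.1}$$

So choosing $M$ amounts to choosing $g\ge0$ that vanishes where $f$ does, and $\int M^2f=\int g^2/f$, with $0/0=0$.

LEMMA 2.1. *Let $f_n,f\in\mathcal C(A)$, with $f_n\to f$ uniformly. Suppose that the bias in estimating $f_n$ satisfies $\|B\|_2\to0$, and put $g_n=M_nf_n$. Then $\int_Ig_n\to\int_If$ uniformly over intervals $I$, and*

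$$\mathrm{IVAR}\ge(1-o(1))\|K\|_2^2/(nh).$$

*The same holds along subsequences.*

Proof. We have $\int g_n\cdot\int_{-1}^1K_h\le\int_{-1}^2K_h*g_n\to1$, so $\int g_n$ is bounded. For continuous $\varphi$ with compact support, $K_h*\varphi\to\varphi$ uniformly. Hence

$$\int\varphi g_n=\int\varphi\,(K_h*g_n)+o(1)\to\int\varphi f.$$

The limiting distribution function is continuous, so the first claim follows. For the second, use (2.1), the inequality $\int M_n^2f_n\ge(\int g_n)^2$, and the boundedness of $\|K_h*g_n\|_2$. ∎

## 3. A KERNEL THAT REPRODUCES DOUBLE ZEROS

Let $\Lambda=\mathbb Z+\frac12$. The translates of $K_*$ by $\Lambda$ will reproduce polynomials of degree four, in the sense of Strang and Fix [10], and $K_*$ will have variance $1/4$. It follows that

$$\sum_{k\in\Lambda}(k^2-\tfrac14)K_*(x-k)=x^2,$$

where every coefficient is nonnegative. The quadratic B-spline, familiar from the theory of triangular dither [7], also satisfies this identity, but it reproduces only polynomials of degree two. The task is to gain two degrees without increasing the variance.

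DEFINITION 3.1. For $0<y\le\frac12$ put $m=y+1/(2y)\ge\frac32$. Define a probability distribution $\pi_y$ on $\Lambda\setminus\{\pm\frac12\}$ as follows.

If $m\ge2$, write $m=j+t$ with $j\in\Lambda$ and $-\frac12\le t<\frac12$. The points $j-1,\ j,\ j+1$ receive the quadratic B-spline weights

$$\tfrac12(\tfrac12-t)^2,\qquad \tfrac34-t^2,\qquad \tfrac12(\tfrac12+t)^2 .$$

If $m<2$, the points $-\frac32,\ \frac32,\ \frac52$ receive the weights

$$(m-2)^2/12,\qquad (7+2m-2m^2)/6,\qquad (m^2-2)/4 .$$

In both cases $\pi_y$ has mean $m$ and variance $1/4$.

DEFINITION 3.2. For $0<y\le\frac12$ let

$$p_y(k)=\frac{y^2\pi_y(k)}{k^2-\frac14}\quad(|k|\ge\tfrac32),\qquad p_y(\pm\tfrac12)=\tfrac12\pm y\mp y^2\sum_{|k|\ge3/2}\frac{\pi_y(k)}{k\mp\frac12}.\tag{3.1}$$

Put $p_{-y}(k)=p_y(-k)$, and let $p_0$ give weight $\frac12$ to each of $\pm\frac12$. Define

$$K_*(y-k)=p_y(k),\qquad |y|\le\tfrac12,\quad k\in\Lambda .$$

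The values of $p_{1/2}$ at $-\frac32,\dots,\frac52$ are $\frac1{384},\frac{11}{96},\frac{49}{64},\frac{11}{96},\frac1{384}$. They are symmetric about $\frac12$, so the two definitions of $K_*$ at each integer agree.

PROPOSITION 3.1. *The function $K_*$ is a bounded continuous kernel with the following properties.*

(a) *For every polynomial $P$ of degree at most 4 and every $x$,*

$$\sum_{k\in\Lambda}P(k)K_*(x-k)=TP(x),\qquad\text{where } TP=P+\tfrac18P''+\tfrac5{384}P^{(4)}.$$

*The second and fourth moments of $K_*$ are $1/4$ and $5/16$.*

(b) *Let $x$ be at distance $y>0$ from $\mathbb Z$. For $k\in\Lambda$, $K_*(x-k)=0$ unless $|x-k|\le2/y$, and*

$$\sum_{k\in\Lambda,\ |x-k|>1}K_*(x-k)\le18y^4 .$$

(c) $\int_{|u|>R}K_*\le CR^{-5}$ *for $R\ge1$.*

Proof. Let $0<y\le\frac12$. Since $1/(k-\frac12)\le1$, we have $p_y(\frac12)\ge\frac12+y-y^2>0$. The sum defining $p_y(-\frac12)$ has a negative term only when $m<2$. That term is $-\pi_y(-\frac32)\ge-\frac1{48}$, and it is offset by $\pi_y(\frac52)/3\ge\frac1{48}$. So $K_*\ge0$. It is even by construction. It is continuous because $\pi_y(k)$ is continuous in $y>0$ and $p_y(k)\to p_0(k)$ as $y\to0$.

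By translation, reflection and a direct check at $x=0$, it suffices to prove (a) for $x=y\in(0,\frac12]$. For $P(k)=k\pm\frac12$ it follows at once from (3.1). For $P(k)=k^j(k^2-\frac14)$, $j=0,1,2$, the left side is $y^2\sum k^j\pi_y(k)$. This equals, respectively,

$$y^2,\qquad y^2m=y^3+\tfrac12y,\qquad y^2(m^2+\tfrac14)=y^4+\tfrac54y^2+\tfrac14,$$

which are the values of $TP(y)$. These five polynomials form a basis, so the identity holds. In particular,

$$\sum_{k\in\Lambda}(x-k)^jK_*(x-k)=1,\ \tfrac14,\ \tfrac5{16}\qquad\text{for } j=0,2,4.\tag{3.2}$$

Thus $K_*\le1$. Integration over $0\le x\le1$ gives $\int K_*=1$ and the stated moments.

Every $k$ charged by $\pi_y$ satisfies $m/2\le|k|\le2m$, and $1/(2y)\le m\le3/(4y)$. Hence $|k-y|\le2/y$ and $k^2-\frac14\ge\frac89k^2\ge1/(18y^2)$. The points $\pm\frac12$ are within distance 1 of $y$. This proves (b), and (b) bounds the integral in (c) by $\int_{|y|\le2/R}18y^4\,dy$. ∎

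The next lemma bounds the cost of replacing a smooth mixing density by its values on $\Lambda$.

LEMMA 3.1. *Let $R\ge1$. Let $\psi\in C^5(\mathbb R)$ vanish outside $[-R,R]$ and satisfy $|\psi^{(j)}|\le R^{4-j}$ for $0\le j\le5$. Put*

$$E(x)=\sum_{k\in\Lambda}\psi(k)K_*(x-k)-(K_**\psi)(x).$$

*Then $\int E^2(x)(1+|x|/R)^6dx\le C$, an absolute constant.*

Proof. Put $D_\theta(x)=\sum_{k\in\Lambda+\theta}\psi(k)K_*(x-k)-T\psi(x)$. Since $E=D_0-\int_0^1D_\theta\,d\theta$, it suffices to prove the bound for $D_\theta$, uniformly in $\theta$. Let $y$ be the distance from $x-\theta$ to $\mathbb Z$.

Apply Proposition 3.1(a) to the Taylor polynomial of degree 4 of $\psi$ at $x$. The remainder at $k$ is at most $|k-x|^4\min(1,|k-x|/R)$. By Proposition 3.1(b) and (3.2),

$$|D_\theta(x)|\le\min\{1,\,2/(Ry)\}.$$

So $D_\theta^2$ has integral at most $C/R$ over each unit interval, and the region $|x|\le2R$ contributes at most $C$.

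If $|x|>2R$, then $T\psi(x)=0$, and only points with $|x-k|\ge|x|/2>1$ contribute. By Proposition 3.1(b), $D_\theta(x)=0$ unless $y\le4/|x|$, and then $|D_\theta(x)|\le C(R/|x|)^4$. A unit interval at distance $d\ge2R$ from the origin therefore contributes at most $CR^2d^{-3}$ to the weighted integral. These contributions have a bounded sum. ∎

## 4. ESTIMATOR PERFORMANCE USING THE KERNEL $K_*$

The masses are first constructed for bandwidth 1. Until the end of Proposition 4.1, $f\ge0$ is any function in $C^4(\mathbb R)$ with $|f^{(4)}|\le1$ that vanishes outside $[0,L]$, where $L\ge1$. Unmarked constants are absolute. Put

$$G(x)=\tfrac54f(x)-\tfrac18\big(f(x-1)+f(x+1)\big).$$

This is the analog for $K_*$ of the mass correction in [11]. It satisfies

$$G\le\tfrac54f,\qquad |G-f+\tfrac18f''|\le1,\qquad \|K_**G-f\|_2^2\le CL.\tag{4.1}$$

The last bound follows from Plancherel's theorem, since $|\tilde K_*(\xi)(5-\cos\xi)/4-1|\le C\xi^4$.

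It remains to deal with the places where $G$ is substantially negative. They are located by the local analysis of nonnegative $C^4$ functions that goes back to Fefferman and Phong [2].

DEFINITION 4.1. Fix $a_0\ge10^4$, and write $a_x=f''(x)/2$ and $b_x=f'''(x)/6$. A point $z$ is a *dip* if $f'(z)=0$, $a_z\ge a_0$ and $f(z)\le a_z$. The closed interval with center $z$ and radius $\sqrt{a_z}/40$ is denoted by $I_z$.

LEMMA 4.1. (a) *At a dip, $|b_z|\le2\sqrt{a_z}$, and $f(x)\ge f(z)+a_z(x-z)^2/2$ on $I_z$.*

(b) *The intervals $I_z$ are disjoint, $\sum_z a_z^{1/2}\le20L$, and $\sum_za_z^{5/2}\le C\int f$.*

(c) *Every $x$ with $G(x)<-a_0$ lies within distance 5 of a dip.*

Proof. Consider any $x$ with $a=a_x\ge1$ and $f(x)\le a$, and write $b=b_x$. Since $f(x\pm t)\ge0$,

$$|f'(x)t+bt^3|\le a+at^2+t^4/24 .$$

The choices $t=1$ and $t=2\sqrt a$ give $|f'(x)+b|\le3a$ and $|f'(x)+4ab|\le3a^{3/2}$. It follows that

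$$|b|\le2\sqrt a,\qquad |f'(x)|\le5a,\qquad f''(x+u)\ge a\ \text{ for } |u|\le\sqrt a/20.\tag{4.2}$$

This proves (a).

Suppose that $I_z$ meets $I_{z'}$ and $a_z\ge a_{z'}$. By (4.2), $f'$ is strictly increasing on an interval containing both points, so $z=z'$. By (a), $I_z\subset[0,L]$ and $\int_{I_z}f\ge ca_z^{5/2}$. This proves (b).

If $G(x)<-a_0$, then (4.1) gives $a_x\ge2a_0$ and $f(x)\le a_x/4$. By (4.2), $f''\ge a_x$ on $[x-5,x+5]$, and $f'$ has a zero $z$ there. Then $a_z\ge a_x/2\ge a_0$ and $f(z)\le f(x)\le a_z$, so $z$ is a dip. ∎

PROPOSITION 4.1. *For every $\varepsilon>0$ there are $g_0,g_1\ge0$, vanishing where $f$ does, such that*

$$\|K_**(g_0+g_1)-f\|_2^2\le C_\varepsilon L,\qquad g_0\le\max(f,G),\qquad \int g_1^2/f\le\varepsilon^2\int f,$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

Proof. *The shape of $G$ at a dip.* Let $z$ be a dip, and put $a=a_z$, $b=b_z$ and $\tau=b/(4a)$. Then $a\tau^2\le\frac14$ and $|b\tau|\le1$. By Taylor's theorem,

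$$G(z+u)=f(z)+a(u^2-\tfrac14)+b(u^3-\tfrac34u)+O(1+u^4).$$

In the coordinate $v=x-z-\tau$, since $2a\tau=b/2$, this becomes

$$G=f(z)+P(v)+O(1+v^4),\qquad P(v)=(v^2-\tfrac14)(a+bv).\tag{4.3}$$

Functions of $v$ will also be regarded as functions of $x$. With $\lambda\in(0,1)$ to be chosen at the end, put

$$R=R_z=\lambda a^{3/8},\qquad \alpha=\alpha_z=a/R^2=\lambda^{-2}a^{1/4}.$$

Take $a_0=a_0(\lambda)$ so large that $10\le R\le\sqrt a/40-2$ whenever $a\ge a_0$. The *zone* $|v|\le R+1$ then lies in $I_z$ and contains $[z-5,z+5]$. On it, $|bv|\le a/20$. Define

$$\psi_z(v)=P(v)\,(1-v^2/R^2)_+^6 .$$

This function is in $C^5$, vanishes at $\pm\frac12$, and is nonnegative for $|v|\ge\frac12$. It satisfies

$$|\psi_z^{(j)}|\le CaR^{2-j}=C\alpha R^{4-j},\qquad 0\le j\le5.\tag{4.4}$$

Let $\rho_z$ be the uniform density on $[-\gamma/R,\gamma/R]$. By (4.4) with $j=2$, we have $|\psi_z*\rho_z-\psi_z|\le C\gamma^2\alpha$. Fix the absolute constant $\gamma\le1$ so that this is at most $\alpha/8$.

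*Definition of $g_0$ and $g_1$.* Put

$$H=G-\sum_z\psi_z*\rho_z,\qquad \Gamma_z(v)=\sum_{k\in\Lambda}\psi_z(k)\rho_z(v-k),\qquad g_1=\sum_z\Gamma_z .$$

Both $\psi_z*\rho_z$ and $\Gamma_z$ vanish outside the zone of $z$. Moreover $\Gamma_z\ge0$, and $\Gamma_z=0$ on the *core* $|v|<1$. Let $g_0=f(z)$ on the core of each dip $z$, and let $g_0=\max(H,0)$ elsewhere.

We compare $g_0$ with $H$ in three regions.

On $1\le|v|\le R+1$ we have $P\ge av^2/2$ and $1-(1-v^2/R^2)_+^6\ge v^2/(2R^2)$. By (4.3),

$$H\ge\alpha v^4/4-\alpha/8-Cv^4\ge0,$$

after enlarging $a_0$ if necessary. Also $\psi_z*\rho_z\ge0$ there. So $g_0=H\le G$ in this region.

On the core, $|P-\psi_z|\le C\alpha$, so (4.3) gives $|g_0-H|\le C\alpha$. Lemma 4.1(a) gives $g_0\le f$ there.

Outside all zones, $H=G\ge-a_0$ by Lemma 4.1(c), and $G$ vanishes outside $[-1,L+1]$.

Consequently $0\le g_0\le\max(f,G)\le\frac54f$ everywhere. Since

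$$\sum_z\alpha_z^2=\lambda^{-4}\sum_za_z^{1/2}\le20\lambda^{-4}L,\tag{4.5}$$

we also have

$$\|g_0-H\|_2^2\le C(a_0^2+\lambda^{-4})L.\tag{4.6}$$

*The bias.* With $E_z=K_**(\Gamma_z-\psi_z*\rho_z)$,

$$K_**(g_0+g_1)-f=(K_**G-f)+K_**(g_0-H)+\sum_zE_z .$$

The first two terms are controlled by (4.1) and (4.6). The function $E_z$ is the convolution of $\rho_z$ with the function $E$ of Lemma 3.1 formed from $\psi_z$. Put $\omega_z(x)=(1+|x-z|/R_z)^{-6}$. Shifts of size at most 1 change $\omega_z$ by a bounded factor. So Lemma 3.1 and (4.4) give

$$\int E_z^2/\omega_z\le C\alpha_z^2.$$

A point $x$ lies in at most one $I_z$. For every other dip, $d=|x-z|\ge\sqrt{a_z}/40\ge1$. Then $R_z\le(40d)^{3/4}$, and so $\omega_z(x)\le Cd^{-3/2}$. Dips are more than distance 1 apart, whence $\sum_z\omega_z\le C$. The Cauchy–Schwarz inequality and (4.5) now yield

$$\int\Big(\sum_zE_z\Big)^2\le C\sum_z\int E_z^2/\omega_z\le C\lambda^{-4}L .$$

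*The variance.* Let $\frac32\le|k|\le R$. On the support of $\rho_z(v-k)$, Lemma 4.1(a) gives $f\ge ak^2/8>0$. These supports are disjoint, $\psi_z(k)\le2ak^2$, and $\int\rho_z^2=R/(2\gamma)$. Hence

$$\int\Gamma_z^2/f\le CaR\sum_{|k|\le R}k^2\le CaR^4=C\lambda^4a^{5/2}.$$

By Lemma 4.1(b), $\int g_1^2/f\le C\lambda^4\int f$, with $C$ absolute. Choose $\lambda$ so that $C\lambda^4\le\varepsilon^2$. ∎

PROPOSITION 4.2. *For every $\varepsilon>0$, $f\in\mathcal C(A)$ and $0<h\le1$, there is a mass function $M\ge0$ for which the estimator (1.1) with kernel $K_*$ satisfies*

$$\mathrm{IB}^2\le C_\varepsilon A^2h^8,\qquad \mathrm{IVAR}\le(1+\varepsilon)(1+Ah^2)\frac{\|K_*\|_2^2}{nh}.$$

*In particular, $h=n^{-1/9}$ gives $\mathrm{MISE}=O(n^{-8/9})$ uniformly over $\mathcal C(A)$.*

Proof. Apply Proposition 4.1 to $f(hx)/(Ah^4)$, with $L=1/h$. Return $g_0$, $g_1$ and $G$ to the original scale, and put $M=(g_0+g_1)/f$. The bias bound follows.

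Since $g_0\le\max(f,G)\le\frac54f$, we have $g_0^2/f\le f+\frac94(G-f)_+$ on $[0,1]$. Also $|G-f|\le h^2\|f''\|_\infty/8\le Ah^2/8$. Hence $\int g_0^2/f\le1+Ah^2$. Minkowski's inequality gives

$$\int M^2f\le(1+\varepsilon)^2(1+Ah^2).$$

Use (2.1) and rename $\varepsilon$. ∎

## 5. THE NEED FOR A HEAVY TAIL

It will now be shown that, for a kernel with finite fourth moment, a bias $o(h^3)$ at a density with a double zero forces two identities, stated in (5.3) below. In units of $h$, they say that the mass arriving at a small distance $x$ from the zero has a mean displacement of order $1/x$. This requires a heavy tail.

PROPOSITION 5.1. *Let $K$ be a kernel with finite fourth moment, and let $f\in\mathcal C(A)$ have a double zero. Suppose that along some sequence $h\to0$ there are integrable $g_h\ge0$, vanishing outside $[0,1]$, with $\|K_h*g_h-f\|_2=o(h^3)$. Then:*

(a) $\int_{|u|>R}|u|^3K(u)\,du\ge cR^{-2}$ *for some $c>0$ and all large $R$;*

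(b) *there is no constant $C$ such that $g_h\le Cf$ along the sequence.*

Proof. *Rescaling.* Let $z$ be the double zero, $a=f''(z)/2$, and $\sigma^2=\int u^2K$. Put

$$f_h(x)=\frac{f(z+hx)}{ah^2},\qquad \mu_h(x)=\frac{g_h(z+hx)}{ah^2},\qquad \nu_h=\mu_h-f_h+\tfrac12\sigma^2f_h''.$$

These functions vanish outside $[-1/h,1/h]$. Also $f_h\to x^2$ and $f_h''\to2$ locally uniformly, with $f_h\le Cx^2$ and $|f_h''|\le C$.

By hypothesis, $\|K*\mu_h-f_h\|_2=o(h^{1/2})$. The function $\kappa=\tilde K$ is in $C^4$, and $|\kappa(\xi)(1+\sigma^2\xi^2/2)-1|\le C\xi^4$. Hence

$$\|K*(f_h-\tfrac12\sigma^2f_h'')-f_h\|_2\le C\|f_h^{(4)}\|_2=O(h^{3/2}).$$

Together these estimates give

$$\|\kappa\,\tilde\nu_h\|_2=o(h^{1/2}).\tag{5.1}$$

Choose $r_0$ with $\int_{-r_0}^{r_0}K\ge\frac12$. For all $y$,

$$\int_y^{y+1}\mu_h\le2\int_{y-r_0}^{y+1+r_0}K*\mu_h\le C(1+y^2).\tag{5.2}$$

Pass to a subsequence along which $\mu_h$ converges vaguely to a measure $\mu\ge0$. Then $\nu_h$ converges vaguely to $\nu=\mu-(x^2-\sigma^2)\,dx$. The bound $C(1+y^2)$ on the mass of $[y,y+1]$ also holds for $\mu$, $|\nu_h|$ and $|\nu|$.

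For $w\in C^3$ supported in a fixed compact interval, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\sum_{j\in\mathbb Z}(1+j^2)\sup_{[j,j+1]}|\tilde w|\le C\int(1+x^2)\big(|\tilde w|+|(\tilde w)'|\big)\le C\|w\|_{C^3}.$$

Thus $\Phi(w)=\int\tilde w\,d\nu$ is continuous in the $C^3$ norm on such functions, and

$$\Phi(w)=\lim\int\tilde w\,\nu_h=\lim\int w\,\tilde\nu_h .$$

By (5.1), $\Phi(\kappa\varphi)=0$ for all $\varphi\in C_c^\infty$. The main step is to show that $\Phi(\kappa'\varphi)=0$ as well.

*Zeros of $\kappa$ of order at most four.* Let $Z$ be the closed set on which $\kappa,\kappa',\dots,\kappa^{(4)}$ all vanish. We claim that every $t\notin Z$ has a neighborhood on which $\int|\kappa'\tilde\nu_h|\to0$.

If $\kappa(t)\ne0$, this follows from (5.1). Otherwise there are $l\in\{1,2,3,4\}$ and $s_0>0$ such that

$$|\kappa(t+s)|\ge c|s|^l,\qquad |\kappa'(t+s)|\le C|s|^{l-1}\qquad(|s|\le s_0).$$

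By the Cauchy–Schwarz inequality, the range $h<|s|\le s_0$ contributes at most $Ch^{-1/2}\|\kappa\tilde\nu_h\|_2=o(1)$.

For the range $|s|\le h$, consider

$$W(s)=s^l\,\tilde\nu_h(t+s)\Big(\frac{\sin(s/h)}{s/h}\Big)^5 .$$

This is an entire function of exponential type at most $6/h$, and $W(0)=0$. On the real line, $|\tilde\nu_h|\le\int|\nu_h|\le Ch^{-3}$. Splitting at $|s|=s_0$ gives

$$\|W\|_2\le C\|\kappa\tilde\nu_h\|_2+Ch^2=o(h^{1/2}).$$

By the Paley–Wiener theorem, $\tilde W$ is supported in $[-6/h,6/h]$. So $\|W'\|_\infty\le Ch^{-3/2}\|W\|_2=o(1/h)$. Uniformly for $|s|\le h$, it follows that

$$|(\kappa'\tilde\nu_h)(t+s)|\le C|W(s)/s|=o(1/h).$$

This proves the claim. By compactness, $\Phi(\kappa'\varphi)=0$ whenever the support of $\varphi$ misses $Z$.

*The remaining zeros.* These are handled by a standard cutoff argument (cf. [5], Theorem 2.3.3). For any $\varphi\in C_c^\infty$, the function $w=\kappa'\varphi$ is in $C^3$, and it vanishes on $Z$ together with its first three derivatives. Take smooth functions $\zeta_\delta$, equal to 1 near $Z$ and supported within distance $\delta$ of $Z$, with $|\zeta_\delta^{(j)}|\le C\delta^{-j}$ for $j\le3$. By Taylor's theorem, $w^{(j)}=o(\delta^{3-j})$ uniformly on the support of $\zeta_\delta$. So $w\zeta_\delta\to0$ in $C^3$ as $\delta\to0$. The preceding step gives $\Phi(w)=\Phi(w\zeta_\delta)$, and hence $\Phi(w)=0$.

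*The tail.* Since $K$ has a finite third absolute moment, $K*\nu$ and $(uK)*\nu$ are locally integrable and tempered. By Fubini's theorem their Fourier transforms are $\kappa\Phi$ and $i\kappa'\Phi$, both of which vanish. Therefore, almost everywhere,

$$(K*\mu)(x)=x^2,\qquad ((uK)*\mu)(x)=-2\sigma^2x.\tag{5.3}$$

Let $R\ge\max(1,\sigma^2)$, $r=\sigma^2/R$, and $V(u)=\mu([-u,r-u])$. Integrating (5.3) over $[0,r]$ gives $\int KV=r^3/3$ and $\int uKV=-\sigma^2r^2$. Since $KV\ge0$,

$$\int_{|u|>R}|u|K(u)V(u)\,du\ge\sigma^2r^2-\tfrac13Rr^3=\tfrac23\sigma^6R^{-2}.\tag{5.4}$$

By (5.2), $V(u)\le Cu^2$ for $|u|>R$. This proves (a).

If $g_h\le Cf$, then $\mu\le Cx^2dx$, so that $V(u)\le Cru^2$ for $|u|>R$. Now (5.4) gives $\int_{|u|>R}|u|^3K\ge c/R$. Hence $\int_{|u|>R}u^4K\ge c$ for all large $R$, which is impossible. This proves (b). ∎

PROPOSITION 5.2. *Let $f\in\mathcal C(A)$ have a double zero, and let $K$ be a kernel with $\int_{|u|>R}K=o(R^{-5})$. For all bandwidths and masses satisfying Condition 2.1,*

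$$\liminf_{n\to\infty}n^{6/7}\,\mathrm{MISE}>0 .$$

*The same holds for every kernel with finite fourth moment if the masses are uniformly bounded.*

Proof. Suppose that $\mathrm{MISE}=o(n^{-6/7})$ along a subsequence. Lemma 2.1 gives $n^{-1/7}=o(h)$, and so $\|B\|_2=o(n^{-3/7})=o(h^3)$.

A tail $o(R^{-5})$ implies, by summation over dyadic intervals, that the fourth moment is finite and that $\int_{|u|>R}|u|^3K=o(R^{-2})$. This contradicts Proposition 5.1(a). In the second case, bounded masses contradict Proposition 5.1(b). ∎

So the tail bound of Proposition 3.1(c) cannot be improved for any kernel with the property in Proposition 4.2. Also, since $K_*$ has a finite fourth moment, the masses of Proposition 4.2 are necessarily unbounded as $h\to0$ when $f$ has a double zero, although they add little to the variance.

## 6. LOWER BOUNDS FOR ALL KERNELS

No tail or moment condition is imposed in this section.

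PROPOSITION 6.1. *There are a constant $A$ and densities $f_n\in\mathcal C(A)$ with the following property. For every kernel, and for all bandwidths and masses satisfying Condition 2.1, the error in estimating $f_n$ from $n$ observations satisfies*

$$\liminf_{n\to\infty}n^{8/9}\,\mathrm{MISE}>0 .$$

Proof. Let $f_0$ be a smooth density that is positive exactly on $(0,0.5)$, and let $\varphi$ be a smooth density supported in $J=[0.8,0.9]$. With $\delta=n^{-1/9}$, put

$$r_n(x)=\tfrac12\delta^4\varphi(x)\big(1+\cos(x/\delta)\big),\qquad f_n=\Big(1-\int r_n\Big)f_0+r_n .$$

These densities lie in one class $\mathcal C(A)$, and $f_n\to f_0$ uniformly.

Suppose that $\mathrm{MISE}=o(\delta^8)$ along a subsequence. Then $\|B\|_2=o(\delta^4)$, and Lemma 2.1 gives $h/\delta\to\infty$. Write $g=Mf_n=g_-+g_+$, with $g_-$ supported in $[0,0.5]$ and $g_+$ in $J$.

We first show that $g_-$ contributes little near $J$. The density $f_n$ vanishes on $Y=[0.5,1.5]\setminus J$. For every $u\in[0.2,1]$, the set $\{y\in[0.3,0.5]:y+u\in Y\}$ contains an interval of length $0.05$. By Lemma 2.1, the integral of $g$ over this set is at least $c$, uniformly in $u$, for large $n$. Therefore

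$$c\int_{0.2}^1K_h\le\int_YK_h*g=\int_YB=o(\delta^4).$$

Let $J'=[0.7,1]$. Any shift from $[0,0.5]$ into $J'$ lies in $[0.2,1]$, so $\int_{J'}K_h*g_-=o(\delta^4)$. Hence $\int_{J'}|K_h*g_+-r_n|=o(\delta^4)$.

Only a fraction $o(1)$ of the mass of $K_h*g_+$ lies outside $J'$. It follows that

$$\int g_+=O(\delta^4),\qquad \|K_h*g_+-r_n\|_1=o(\delta^4).$$

Take Fourier transforms at $1/\delta$. By the Riemann–Lebesgue lemma,

$$|\tilde r_n(1/\delta)|\le|\tilde K(h/\delta)|\int g_++o(\delta^4)=o(\delta^4).$$

But $\tilde r_n(1/\delta)=\delta^4(\frac14+o(1))$, a contradiction. ∎

Further smoothness of $f$ cannot improve the rate by much. The tail that a double zero demands carries mass outside the support of $f$.

PROPOSITION 6.2. *Let $f\in\mathcal C(A)$ have a double zero. For every kernel, and for all bandwidths and masses satisfying Condition 2.1,*

$$\limsup_{n\to\infty}n^{10/11}\,\mathrm{MISE}>0 .$$

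Proof. Suppose that $\mathrm{MISE}=o(n^{-10/11})$. Then the bias $B_n$ satisfies $\|B_n\|_2=o(n^{-5/11})$. By Lemma 2.1, $q_n=1/h_n=o(n^{1/11})$. In particular, $\|B_n\|_2=o(h_n^3)$.

If $R\ge q_n$, a shift by an amount in $[h_nR,2h_nR]$ carries $[0,1]$ into $[1,3h_nR]$, where $f=0$. Since $\int M_nf\to1$, for all large $n$ we obtain

$$\int_R^{2R}K\le C\int_1^{3h_nR}B_n\le C(R/q_n)^{1/2}\|B_n\|_2\qquad(R\ge q_n).\tag{6.1}$$

For large $R$, let $n(R)$ be the largest $n$ with $q_n\le R$, and put $q(R)=q_{n(R)}$. Both tend to infinity with $R$. By maximality, $q(\cdot)$ is nondecreasing and $q(q(R))=q(R)$. Also $R<q_{n(R)+1}=o(n(R)^{1/11})$, so that $\|B_{n(R)}\|_2=o(R^{-5})$. Now (6.1) gives

$$\int_R^{2R}K=o\big(R^{-9/2}q(R)^{-1/2}\big).$$

Hence $K$ has a finite fourth moment. Let $R\to\infty$ through values with $q(R)=R$. Then $q(2^jR)\ge R$ for $j\ge0$, and

$$\int_{|u|>R}|u|^3K\le o(1)\sum_{j\ge0}(2^jR)^{-3/2}R^{-1/2}=o(R^{-2}).$$

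This contradicts Proposition 5.1(a). ∎

## 7. AN EXTENSION TO DATA-BASED MASSES

As in [11], the masses above depend on $f$. The rate of Proposition 4.2 can be attained at the same bandwidth without this knowledge, by the device of Doosti and Hall [1] of fitting weights to a higher order estimator.

PROPOSITION 7.1. *Let $h=n^{-1/9}$, and let $\hat f_4$ be the ordinary estimator with bandwidth $h$ based on a bounded, compactly supported signed kernel of order 4. Let $\hat f_d$ be the nonnegative linear combination of the functions $K_*((x-X_i)/h)$, $i\le n$, that is nearest to $\hat f_4$ in $L^2$. Then $\hat f_d$ has $\mathrm{MISE}=O(n^{-8/9})$ uniformly over $\mathcal C(A)$.*

Proof. These combinations form a closed convex cone, which contains the estimator $\hat f$ of Proposition 4.2. So $\|\hat f_d-\hat f_4\|_2\le\|\hat f-\hat f_4\|_2$, and

$$\|\hat f_d-f\|_2\le\|\hat f-f\|_2+2\|\hat f_4-f\|_2 .$$

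Both norms on the right have mean square $O(n^{-8/9})$ uniformly over $\mathcal C(A)$. ∎

The variance bound of Proposition 4.2 and the MISE lower bounds of Sections 5 and 6 rest on (2.1). They are not asserted for masses fitted to the whole sample.
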